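# The Throughput Region of Payment Channel Networks with Deadlines, up to Polylogarithmic Factors

Claude

*Autonomous unpublished manuscript*

## Abstract

A payment channel network can absorb fluctuations in demand by locking collateral, delaying transactions or rejecting them. We determine how these three resources combine, up to polylogarithmic factors, in every connected topology. Transactions arrive as independent Poisson streams of finitely many types, each with its own amount and deadline, and are executed whole and instantaneously on a freely chosen path. We give one inequality for each cut and each time scale. Every scheduler satisfies these inequalities, even one that knows the future. Conversely, a centralized online policy that knows the rates attains, within relative error ε, any balanced rate vector that satisfies them with polylogarithmic slack. This requires evenly funded channels whose capacities exceed the largest amount by a polylogarithmic factor. Logarithmic slack is unavoidable. As a consequence, knowledge of the future can be replaced, up to the error ε, by polylogarithmically more collateral and delay.

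## 1 Introduction

Payment channel networks (PCNs) let blockchain users pay each other from funds locked in two-party channels. Even when demand is balanced on average, random fluctuations push these funds to one side of a channel and block further payments.

Papadis and Tassiulas [1] proposed letting each transaction wait in a buffer until a deadline. They found an optimal policy for one channel with equal amounts. They treated unequal amounts heuristically, left multihop networks open already for the star, and asked for a joint treatment of routing and scheduling.

The underlying question is which payment rates a network can sustain with given collateral and given deadlines. Flow conservation is necessary [2], but it involves neither quantity. We answer the question up to polylogarithmic factors, for Poisson arrivals and instantaneous execution on freely chosen paths. The logarithms are in the numbers of nodes and transaction types, the ratio of the largest amount to the smallest, and the inverse accuracy $1/\varepsilon$.

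Our contributions are as follows.

- We give a cut condition, indexed by a time scale, that every policy must satisfy (Theorem 1).
- We give a centralized online policy that uses the arrival rates and approaches every rate vector satisfying the condition with slack $O(\log^{3/2})$ (Theorem 2). It needs evenly funded channels whose capacity is at least of order $\log^3$ times the largest amount. Slack of order $\log$ is necessary (Theorem 3).
- We bound the value of knowing the future, and show that a minority of patient users can replace most of the collateral (Corollaries 1 and 2).
- For balanced unit demand with a long common deadline $d$ and suitable capacities, we show that the optimal blockage rate is $\tau/d$ up to polylogarithmic factors. Here $\tau$ is the length of a shortest traveling salesman tour of the demand graph (Corollary 3).

Sections 2 and 3 describe the model. Section 4 contains the main results and Section 5 their consequences. Sections 6 and 7 discuss related work and limitations. Four proofs are deferred to the appendices.

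## 2 Background

**Channel operation.** The capacity of a channel is divided into two balances, one at each end. A transaction of amount $v$ can use a path if every channel on it has balance at least $v$ on the sending side. Execution moves $v$ across each of these channels. As in [1], we ignore fees and on-chain rebalancing.

**Absorbing fluctuations.** Over a period of length $T$, the net demand across a cut fluctuates by order $\sqrt T$. The channels absorb an amount that does not depend on $T$. Executing buffered transactions earlier or later absorbs an amount proportional to the smaller of $T$ and their deadline. Varying the rejection rate absorbs an amount proportional to $T$. Our condition compares the fluctuation with the sum of these three terms.

## 3 Problem formulation

The network is a connected simple graph $G=(V,E)$ with $n$ nodes. Channel $e$ has capacity $C_e$, initially split evenly.

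There are $m$ transaction types. Type $j$ has an origin, a different destination, an amount $v_j$ and a maximum buffering time $d_j\in[0,\infty)$. It arrives as a Poisson process of rate $\lambda_j>0$, independently of the other types. Amounts are multiples of a common denomination, scaled so that $0<v_{\min}\le v_j\le1$. We always assume $C_e\ge1$.

A policy either executes a transaction in full on one feasible path within $d_j$ of its arrival, or drops it. An *online* policy uses only the past and its own randomness. A *clairvoyant* policy may also use all future arrivals.

Let $X_j(t)$ count the executions of type $j$ up to time $t$. A policy *achieves* $g$ if $\mathbb EX_j(t)/t\to g_j$ for all $j$. Write $\|g\|=\sum_jv_j|g_j|$. The throughput is then $\|g\|$ and the blockage rate is $\|\lambda-g\|$.

Let $b_j\in\mathbb R^V$ be $+1$ at the destination of $j$, $-1$ at its origin and $0$ elsewhere, and put $a_j=v_jb_j$. The displacement of the nodes' wealth is
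$$y(t)=\sum_jX_j(t)a_j .$$
For a cut $\emptyset\ne S\subsetneq V$, let $C(S)$ be the total capacity of the channels crossing it. Let $J(S)$ be the set of types crossing it in either direction. For $x\in\mathbb R^V$ write $x(S)=\sum_{u\in S}x_u$.

The balances on the $S$ side of the cut add up to $C(S)/2+y(S)$, so $|y(S)|\le C(S)/2$. Every achievable $g$ is therefore *balanced*, meaning $\sum_jg_ja_j=0$.

For $0\le g\le\lambda$ define
$$h_j=g_j\Big(1-\frac{g_j}{\lambda_j}\Big),\qquad \sigma^2(S)=\sum_{j\in J(S)}\frac{v_j^2g_j^2}{\lambda_j},$$
$$c_T(S)=C(S)+\sum_{j\in J(S)}v_j\big(g_j\min\{d_j,T\}+h_jT\big).\tag{1}$$
The number $h_j$ measures how far the admission rate of type $j$ can be moved both up and down. For $\kappa>0$ let
$$\Gamma(\kappa)=\Big\{g:\ 0\le g\le\lambda,\ g\text{ balanced},\ \ \sigma(S)\sqrt T\le\kappa\,c_T(S)\text{ for all cuts }S\text{ and all }T>0\Big\}.$$
This set is convex, because $\sigma(S)$ is convex in $g$ and $c_T(S)$ is concave in $g$.

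## 4 Throughput-optimal scheduling in a network, up to polylogarithmic factors

### 4.1 The throughput region

**Theorem 1.** *Every rate vector achieved by a clairvoyant policy belongs to $\Gamma(4)$.*

**Theorem 2.** *There is an absolute constant $K$ with the following property. For $0<\varepsilon\le1/2$ put*
$$N=\frac{nm}{\varepsilon v_{\min}},\qquad\Lambda=\ln N,\qquad A=K\Lambda^{3/2}.$$
*If $C_e\ge A^2$ for every channel and $g\in\Gamma(1/A)$, then some online policy achieves a vector $g'$ with $\|g'-g\|\le\varepsilon\|g\|$.*

**Theorem 3.** *For every large $k$, put $A_0=\frac14\ln k$. There is a tree network with $n=k^2+1$, $m=4k^2$, unit amounts, zero deadlines and $C_e=A_0^2$, and there is $g\in\Gamma(1/A_0)$, such that no online policy achieves a vector $g'$ with $\|g'-g\|\le n^{-2}\|g\|$.*

Thus the exponent $3/2$ in Theorem 2 cannot be lowered below $1$. Theorem 3 is proved in Appendix D.

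*Proof of Theorem 1.* Fix $S$ and $T$. Put $\xi_j=a_j(S)$ and $p_j=g_j/\lambda_j$. Consider the window $(s,s+T]$, where $s$ is uniform on $[0,t]$ and independent of everything else. We let $t\to\infty$.

Let $U_j$ count the arrivals of type $j$ in the window. Of these, $U_j^+$ are eventually executed and $U_j^-$ are dropped. Let $Y_j$ count the executions in the window. Then $|\sum_j\xi_jY_j|\le C(S)$.

An executed transaction is counted in exactly one of $Y_j$ and $U_j^+$ for a set of values of $s$ of measure at most $2\min\{d_j,T\}$. Hence
$$\mathbb E|Y_j-U_j^+|\le2g_j\min\{d_j,T\}+o(1).$$
Since $\mathbb EU_j^+\to g_jT$ and $\mathbb EU_j^-\to(\lambda_j-g_j)T$, we also have
$$\mathbb E|U_j^+-p_jU_j|\le(1-p_j)\mathbb EU_j^++p_j\mathbb EU_j^-=2h_jT+o(1).$$
The law of $Z=\sum_j\xi_jp_jU_j$ does not depend on $t$, so these bounds give $\mathbb E|Z|\le2c_T(S)$.

The $U_j$ are independent Poisson variables and $g$ is balanced. Thus $Z$ has mean zero, variance $\omega^2=\sigma^2(S)T$, and fourth cumulant at most $\omega^2$. If $\omega\ge1$, then $\mathbb EZ^4\le4\omega^4$, and Hölder's inequality gives
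$$\mathbb E|Z|\ge\frac{(\mathbb EZ^2)^{3/2}}{(\mathbb EZ^4)^{1/2}}\ge\frac\omega2 .$$
If $\omega<1$, then $\omega\le C(S)$. In both cases $\omega\le4c_T(S)$. ∎

### 4.2 Preparing the policy

The rest of this section proves Theorem 2. At each time scale, we route the fluctuations through a graph whose edges represent the three resources. The policy then moves each fluctuation from one routing to the next as it ages.

The proof uses only the inequality $N\ge nm/(\varepsilon v_{\min})$. We first fix a large $K$, and then assume that $N$ exceeds a large absolute constant, so that in particular $A\le N$. Raising $N$ to this constant changes $\Lambda$ by a bounded factor, which the constant in the theorem absorbs. Constants in $O(\cdot)$ do not depend on $K$. We assume $g\neq0$ and choose the time unit so that $\|g\|=1$.

The first lemma settles the choice of paths.

**Lemma 1.** *If all $C_e\ge4$ and $|y(S)|\le C(S)/4$ for all cuts, then every transaction has a feasible path.*

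*Proof.* Let $S$ be the set of nodes reachable from the origin through sending balances of at least $1$. If $S\ne V$, the balances on the $S$ side of the cut add up to less than $C(S)/4$. But their sum is $C(S)/2+y(S)\ge C(S)/4$. ∎

The next lemma removes very small rates, very large capacities and very long deadlines. It is proved in Appendix A.

**Lemma 2.** *Put $\bar C_e=\min\{C_e,N^7\}$ and $\bar d_j=\min\{d_j,N^7\}$. There is a balanced $f$ with $0\le f\le(1-\varepsilon/4)g$ and $\|g-f\|\le\varepsilon/2$, whose nonzero entries are at least $N^{-9}$, such that*
$$T\sum_{j\in J(S)}v_j^2f_j\le\frac{22\,\bar c_T(S)^2}{A^2}\qquad\text{for all }S,T.\tag{2}$$
*Here $\bar c_T$ is (1) formed from $\bar C$, $\bar d$, $f$ and $\bar h_j=f_j(1-f_j/\lambda_j)$.*

Types with $f_j=0$ are always dropped, and we ignore them from now on.

**Tree coordinates.** Root a spanning tree of $G$ and number the nodes in depth-first order. Let $\mathcal I$ be the family of dyadic intervals of this order, and put $q=\lceil\log_2n\rceil+1=O(\Lambda)$. Each node lies in at most $q$ intervals, so $\sum_{I\in\mathcal I}|a_j(I)|\le2q$. The subtree below any tree edge is a disjoint union of at most $2q$ intervals.

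If $x(V)=0$, then $x(S)$ is a signed sum of the totals of $x$ on the subtrees below the tree edges crossing $S$. There are at most $\bar C(S)/A^2$ such edges. Writing $|x|_*=\max_{I\in\mathcal I}|x(I)|$, we obtain
$$|x(S)|\le2q\,|x|_*\,\bar C(S)/A^2.\tag{3}$$

**The resource graph.** This multigraph on $V$ has three kinds of edges $\rho$, with capacities $c_\rho(T)$:

- each channel $e$, with capacity $\bar C_e$;
- for each type with $\bar d_j>0$, a buffer edge $j^{\rm b}$ between its endpoints, with capacity $v_jf_j\min\{\bar d_j,T\}$;
- for each type, an admission edge $j^{\rm a}$ between its endpoints, with capacity $v_j\bar h_jT$.

Its cut capacities are $\bar c_T(S)$. Let $b_\rho$ be the signed incidence vector of $\rho$, with $b_{j^{\rm a}}=b_{j^{\rm b}}=b_j$.

The following lemma turns variance bounds on cuts into variance bounds on edges. It is proved in Appendix B.

**Lemma 3.** *Consider a connected multigraph on $n\ge2$ nodes with capacities $c_\rho>0$ and cut capacities $c(S)$. Let $\Sigma$ be positive semidefinite, with $\Sigma\mathbf 1=0$ and $\mathbf 1_S^\top\Sigma\mathbf 1_S\le c(S)^2$ for all cuts. Then there is a linear map $R$ such that $\sum_\rho(Rx)_\rho b_\rho=x$ whenever $x(V)=0$, and*
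$$(R\Sigma R^\top)_{\rho\rho}\le3c_\rho^2\ln n\qquad\text{for all }\rho.$$

**Lemma 4.** *Put $\eta=11/(K\Lambda)$. For each $T>0$ there are numbers $r^T_{\rho j}$ with*
$$\sum_\rho r^T_{\rho j}b_\rho=a_j,\qquad|r^T_{\rho j}|\le\eta\,c_\rho(T),\qquad T\sum_jf_j(r^T_{\rho j})^2\le\eta^2c_\rho(T)^2.\tag{4}$$

*Proof.* The ellipsoid $\mathcal E=\{x:x(V)=0,\ \sum_Ix(I)^2\le2q\}$ contains every $a_j$. Define the matrix $\Sigma_0$ by $p^\top\Sigma_0p=\max_{x\in\mathcal E}\langle p,x\rangle^2$. Then $\Sigma_0\mathbf 1=0$ and $a_ja_j^\top\preceq\Sigma_0$.

By Cauchy–Schwarz, the total of any $x\in\mathcal E$ on a subtree is at most $2q$ in absolute value. Hence
$$\mathbf 1_S^\top\Sigma_0\mathbf 1_S\le\big(2q\bar C(S)/A^2\big)^2\le\bar c_T(S)^2/A^2 .$$
By (2), the matrix $\Sigma=\Sigma_0+T\sum_jf_ja_ja_j^\top$ satisfies the hypothesis of Lemma 3 with capacities $6c_\rho(T)/A$.

The resulting map has $(R\Sigma R^\top)_{\rho\rho}\le108\Lambda\,c_\rho(T)^2/A^2\le\eta^2c_\rho(T)^2$. Take $r^T_{\rho j}=(Ra_j)_\rho$. The two inequalities in (4) follow from $a_ja_j^\top\preceq\Sigma$ and $T\sum_jf_ja_ja_j^\top\preceq\Sigma$. ∎

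The last lemma returns the network to near its initial wealth. It is proved in Appendix C.

**Lemma 5.** *There is $W=O(\Lambda^2)$ with the following property. Let $y_1$ lie in the span of the $a_j$, with $|y_1(S)|\le\bar C(S)$ for all cuts. Then there is a list of at most $2N^{10}$ types such that adding their vectors $a_j$ to $y_1$ in order keeps the sum within $|\cdot|_*$-distance $W$ of the segment $[y_1,0]$, and ends within distance $W$ of $0$.*

### 4.3 The policy

Let $B$ be the power of two in $[N^{22},2N^{22})$. Let $r^0$ route each $a_j$ along the spanning tree, using channels only. Since $\sum_jf_jv_j^2\le1$ and $\eta A^2\ge1$, it satisfies (4) with $T=1$.

We interpolate between the routings $r^0,r^1,r^2,r^4,\dots,r^B$. Put $\chi(x)=3x^2-2x^3$. For consecutive indices $T<T'$ in this list, define
$$r(s)=r^T+\chi\Big(\frac{s-T}{T'-T}\Big)\big(r^{T'}-r^T\big),\qquad T\le s\le T'.$$
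The derivative $r'$ is Lipschitz, $r'(0)=0$, and $\sum_\rho r_{\rho j}(s)b_\rho=a_j$ for every $s$.

The policy works in rounds. Within a round, measure time and executions from the start of its service phase. Define
$$M_j(t)=X_j(t)-\int_0^t\nu_j(s)\,ds,\qquad F_\rho(t)=\sum_j\int_0^tr_{\rho j}(t-s)\,dM_j(s),\tag{5}$$
$$\nu_j(t)=f_j-\frac{F'_{j^{\rm b}}(t)+F'_{j^{\rm a}}(t)}{v_j},\qquad\theta_j(t)=t-\frac{\bar d_j}2-\frac{F_{j^{\rm b}}(t)}{v_jf_j}.\tag{6}$$
When $\bar d_j=0$, we set $F_{j^{\rm b}}=0$ and omit the conditions on it below.

If $\rho$ is not a channel, then $r_{\rho j}(0)=0$. Hence $F_\rho$ has the continuous derivative $F'_\rho(t)=\sum_j\int_0^tr'_{\rho j}(t-s)\,dM_j(s)$. Equations (5) and (6) thus form a linear Volterra system with continuous kernel. They determine $\nu(t)$ uniquely from the executions before $t$.

The policy monitors the inequalities
$$|F_e|<\frac{\bar C_e}{16},\qquad|F_{j^{\rm b}}|<\frac{v_jf_j\bar d_j}2,\qquad|F'_{j^{\rm b}}|<\frac{v_jf_j}2,\qquad|F'_{j^{\rm a}}|<\frac{v_j\bar h_j}2.\tag{7}$$

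> **Algorithm 1: PVC (Process on Virtual Clocks).** Repeat the following round. Use any feasible path for each execution.
>
> 1. **Warm-up.** Buffer arrivals for $N^7$ time units. Then set $t=0$.
> 2. **Service.** When the clock $\theta_j(t)$ passes the arrival time of a transaction of type $j$, execute it with probability $\nu_j(t)/(\lambda_j\theta_j'(t))$, and otherwise drop it. Stop at the first time $\zeta$ at which (7) fails or $t=B$.
> 3. **Reset.** Drop all pending transactions. Take the list given by Lemma 5 for the current displacement. For each entry in turn, wait for a new transaction of that type and execute it. Drop all other arrivals.

Here $M_j$ is the excess of actual over planned executions, and $F_\rho$ is the share of that excess assigned to resource $\rho$. A new fluctuation is carried by the channels alone. As it ages, parts of it pass to the buffers, through the speeds of the clocks, and to admission control.

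The policy respects deadlines. Up to time $\zeta$, (7) gives $t-\bar d_j\le\theta_j(t)\le t$ and $\theta'_j\ge1/2$. So each transaction is considered at most once, after its arrival and by its deadline.

The execution probability equals $\big(f_j-F'_{j^{\rm a}}/(v_j\theta_j')\big)/\lambda_j$. It lies in $[0,1]$ because $\bar h_j\le\min\{f_j,\lambda_j-f_j\}$. Also $0\le\nu_j\le2f_j$.

Consider the filtration generated by the arrivals that the clocks have passed and by the coin tosses used so far. The clocks move deterministically between such arrivals, and their distances to the next arrivals are independent exponential variables. In this filtration $X_j$ therefore has intensity $\nu_j$, and $M_j$ stopped at $\zeta$ is a martingale.

### 4.4 Analysis

**Lemma 6.** *In each round, $\mathbb P(\zeta<B)\le N^{-4}$ and $|\mathbb EX_j(\zeta)-f_jB|\le2N^{-2}f_jB$.*

*Proof.* Stop the $M_j$ at $\zeta$, and use (5) to extend $F$ to $[0,B]$. Each of the at most $N^2$ quantities in (7), divided by its threshold, has the form
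$$Z(t)=\sum_j\int_0^tz_j(t-s)\,dM_j(s)$$
with a deterministic continuous kernel $z$. On each interpolation interval $I$,
$$|z_j|\le16\eta,\qquad|z_j'|\le48\eta\le1,\qquad\int_I\sum_jf_jz_j(s)^2\,ds\le256\eta^2.\tag{8}$$

For the first two quantities in (7), this follows from (4) and convexity, because $c_e(T)=\bar C_e$ and $c_{j^{\rm b}}(T)\le v_jf_j\bar d_j$. For the last two, the threshold is $u/2$, where $u=v_jf_j$ or $u=v_j\bar h_j$, and $c_\rho(T)\le uT$. On an interval of length $T$, the bounds $|\chi'|\le3/2$ and $|\chi''|\le6$ then give
$$|r'_{\rho j}|\le\tfrac92\eta u,\qquad|r''_{\rho j}|\le18\eta u,\qquad\sum_jf_j(r'_{\rho j})^2\le\big(\tfrac92\eta u\big)^2/T,$$
which imply (8).

For fixed $t$, the variable $Z(t)$ is the final value of a martingale. Its jumps are at most $b=16\eta$. Its predictable variation is at most
$$\mathcal V=512\eta^2(1+\log_2B)=O\big(1/(K^2\Lambda)\big).$$
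Bernstein's inequality for martingales [15, Lemma 2.1] states that, under these two bounds,
$$\mathbb P(|Z(t)|\ge x)\le2\exp\Big(-\frac{x^2}{2(\mathcal V+bx)}\Big).$$
For $x=1/2$ and large $K$, this is at most $N^{-60}$.

Take a time grid of mesh $N^{-30}$. The total intensity is at most $2\sum_jf_j\le2/v_{\min}\le N$. Consider three events:

- some monitored $Z$ has $|Z|\ge1/2$ at a grid point, which has probability at most $3N^{-6}$;
- some grid cell contains two executions, which has probability at most $3N^{-6}$;
- there are more than $BN^6$ executions, which has probability at most $N^{-5}$.

Outside these events, (8) shows that within a cell each $Z$ changes by at most $32\eta+N^{-30}(BN^6+BN)<1/2$. Then (7) holds throughout $[0,B]$. This proves the first claim.

Each $Z(t)$ has mean zero and variance at most $\mathcal V\le1$. By Cauchy–Schwarz,
$$|\mathbb E[Z(t)\mathbf 1_{t\le\zeta}]|=|\mathbb E[Z(t)\mathbf 1_{\zeta<t}]|\le N^{-2}.$$
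By (6) and $\bar h_j\le f_j$, it follows that $|\mathbb E[\nu_j(t)\mathbf 1_{t\le\zeta}]-f_j|\le2N^{-2}f_j$. Integrating over $[0,B]$ proves the second claim. ∎

*Proof of Theorem 2.* We first show that every execution is feasible. Suppose that a round starts with displacement $y_0$ satisfying $|y_0|_*\le W$, as the first round does. Since $qW=O(\Lambda^3)$ and $A^2=K^2\Lambda^3$, inequality (3) gives $|y_0(S)|\le\bar C(S)/16$ for large $K$.

During service, (5), (6) and the balance of $f$ give
$$y(t)-y_0=\sum_ja_jM_j(t)+\sum_ja_j\int_0^t\nu_j=\sum_\rho F_\rho b_\rho-\sum_j\big(F_{j^{\rm b}}+F_{j^{\rm a}}\big)b_j=\sum_{e\in E}F_e(t)\,b_e .$$
Hence $|y(S)|\le\bar C(S)/8$ just before each execution. When service ends, $|y(S)|\le\bar C(S)/8+1\le3\bar C(S)/16$. During the reset, Lemma 5 and (3) give $|y(S)|\le\bar C(S)/4$. So Lemma 1 always supplies a path, and the next round again starts with $|y_0|_*\le W$.

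It remains to compute the rates. Every retained type has $\lambda_j\ge N^{-9}$, so a reset lasts at most $2N^{19}$ in expectation. Together with Lemma 6, this gives two estimates from every starting state. The mean length of a round is within $N^{-2}B$ of $B$. Its mean execution vector is within $3N^{-2}B$ of $Bf$ in the norm $\|\cdot\|$.

The displacements at the starts of rounds form a Markov chain. It is finite, because amounts are multiples of one denomination. By the Markov renewal-reward theorem, the limiting rate $g'$ exists. It is a mixture, over recurrent classes, of ratios of a mean execution vector to a mean length. Therefore $\|g'-f\|=O(N^{-2})\le\varepsilon/2$, and Lemma 2 gives $\|g'-g\|\le\varepsilon$. ∎

## 5 Consequences and special cases

### 5.1 The value of knowing the future

On one channel with equal amounts, the policy of [1] is optimal on every sample path. The following is an approximate counterpart for long-run rates in networks.

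**Corollary 1.** *Suppose that a clairvoyant policy achieves $g$, and let $0<\varepsilon\le1/2$. If all capacities and deadlines are multiplied by $16A^2=O(\Lambda^3)$, then an online policy achieves some $g'$ with $\|g'-g\|\le\varepsilon\|g\|$.*

*Proof.* Put $\alpha=16A^2$. The value of (1) in the enlarged network at scale $\alpha T$ is $\alpha c_T(S)$. By Theorem 1,
$$\sigma(S)\sqrt{\alpha T}\le4\sqrt\alpha\,c_T(S)=\alpha c_T(S)/A .$$
All new capacities exceed $A^2$, so Theorem 2 applies. ∎

### 5.2 A patient minority

**Corollary 2.** *Let $\lambda$ be balanced and $0<\varepsilon\le1/2$. Suppose that, for every ordered pair of nodes, at least a fraction $\beta\in(0,1]$ of its demand volume has deadline at least $d$. Let $\phi$ be the least positive value of $\sum_{j\in J(S)}v_j\lambda_j$ over all cuts. If all $C_e\ge A^2/\beta$ and $d\ge A^2/(\varepsilon\beta\phi)$, then an online policy has throughput at least $(1-2\varepsilon)\|\lambda\|$.*

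*Proof.* Take $g=(1-\varepsilon)\lambda$, so that $h=\varepsilon g$. For a cut with demand, put $u=\sum_{J(S)}v_jg_j$. Then $u\ge\phi/2$ and $\sigma^2(S)\le u$. For $T\le d$, we have $c_T(S)\ge A^2/\beta+\beta uT$. For $T\ge d$, we have $c_T(S)\ge\beta ud+\varepsilon uT$. By the AM–GM inequality, both are at least $A\sqrt{uT}$. Apply Theorem 2. ∎

To compare this with an unbuffered network, take unit amounts and deadlines at most $d$. Put $\ell=\lambda-g$, and write $\lambda(S)$ and $\ell(S)$ for sums over $J(S)$. We have $h\le\ell$ and $\sigma^2(S)\ge\lambda(S)-2\ell(S)$. Optimizing over $T$ in Theorem 1 gives
$$\lambda(S)-2\ell(S)\le64\big(C(S)+d\lambda(S)\big)\ell(S).\tag{9}$$

With $d=0$, losing only a fraction $\varepsilon$ of the demand across a cut thus requires capacity $\Omega(1/\varepsilon)$. In Corollary 2 the capacity grows only as $\log^3(1/\varepsilon)$, even if most users will not wait at all.

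### 5.3 A long common deadline

The *demand graph* has one arc for each type. Suppose that it is strongly connected on $V$. Let $\tau$ be the least number of arcs in a closed directed walk that visits every node.

**Corollary 3.** *Let the amounts be $1$, let $\lambda$ be balanced, and let all deadlines equal $d$. Put $A=K\ln^{3/2}(nmd\|\lambda\|)$. Assume that all $C_e\ge A^2$, that $d\lambda_j\ge nA^2$ for all types, and that $d\lambda(S)\ge C(S)$ for all cuts. Then every clairvoyant policy has blockage rate $\Omega(\tau/d)$, and some online policy has blockage rate at most $A^2\tau/d$.*

*Proof.* Inequality (9) and $d\lambda(S)\ge C(S)\ge1$ give $\ell(S)\ge1/(130d)$. Thus $260d\,\ell$ is a nonnegative circulation that crosses every cut with total value at least $2$. It is therefore feasible for the Held–Karp relaxation of the asymmetric traveling salesman problem with unit arc costs. That relaxation has value at least $\tau/22$ [16], which proves the lower bound.

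For the upper bound, let $x_j$ count the uses of arc $j$ in an optimal walk. The walk consists of $n$ shortest paths, so $x_j\le n$. Put $g=\lambda-A^2x/(4d)$, which is balanced and at least $\lambda/2$. Then $h_j\ge A^2x_j/(8d)$, and the walk crosses each cut at least twice.

Put $u=\sum_{J(S)}g_j\ge\sigma^2(S)$. For $T\le d$, we have $c_T(S)\ge A^2+uT$. For $T\ge d$, we have $c_T(S)\ge ud+A^2T/(4d)$. Both are at least $A\sqrt{uT}$. Theorem 2 with $\varepsilon=1/(d\|\lambda\|)$ gives blockage rate at most $(A^2\tau/4+1)/d$. ∎

In this regime the topology of the channels drops out, and the arrival rates enter only through a logarithm. A Hamiltonian demand graph has $\tau=n$. A directed path on $n/2$ nodes, closed by $n/2$ parallel return routes of two arcs each, has $\tau=\Theta(n^2)$.

## 6 Related work

The closest work is [1], whose model of buffers and deadlines we extend to networks. Its optimality result is exact and needs no Poisson assumption, but it concerns one channel with equal amounts. Waiting and deadlines in PCNs are also studied in [7, 8].

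Sivaraman et al. [2] bound throughput by the largest circulation contained in the demand. Varma and Maguluri [3] find a capacity region in the tradition of Tassiulas and Ephremides [17]. Their model limits the service per time slot, but allows unbounded waiting and some on-chain rebalancing. Deadlocks with divisible funds are studied in [4]. That feasibility depends only on wealth and cuts is known from [5, 6], and Lemma 1 is a version of this fact for indivisible amounts.

Without buffers, Bienkowski et al. [9] study adversarial admission on one channel, and Kanoria and Qian [10] give near-optimal controls for closed stochastic networks. We know of no earlier approximate characterization of achievable rates in general networks with both finite capacities and hard deadlines.

Lemma 3 is related to oblivious routing [11]. Its entropy calculation is adapted from the bound of Gurel-Gurevich, Nachmias and Sachdeva [13] on the localization of electrical flows, which sharpened [12]. Lemma 5 combines Beck–Fiala rounding [14] with the standard halving argument of discrepancy theory. The clocks rely on the classical random time change of Poisson processes [18].

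## 7 Conclusion

A cut condition at every time scale describes the throughput region of a buffered PCN with Poisson arrivals, up to polylogarithmic factors in capacities and deadlines and a relative error $\varepsilon$.

Several limitations remain. PVC is centralized and needs the rates and a target vector, and we give no efficient algorithm for optimizing over $\Gamma(\kappa)$. It needs a free choice of paths, so prescribed routes are covered only when paths are unique, as in stars and other trees. Its error is measured in total volume, so a type of negligible volume may go unserved. Finally, the best possible slack lies between orders $\Lambda$ and $\Lambda^{3/2}$, and we do not know its exact order.

## Appendix A: Proof of Lemma 2

We have $g_j=g_j^2/\lambda_j+h_j$, $v_j\le1$ and $c_T(S)\ge A^2$. So the hypothesis of Theorem 2 gives
$$T\sum_{J(S)}v_j^2g_j\le\sigma^2(S)T+c_T(S)\le2c_T(S)^2/A^2.\tag{10}$$

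Decompose the circulation $(v_jg_j)_j$ into at most $m$ weighted simple directed cycles. Write $g=g^1+g^2+g^3$, where the three parts collect the cycles of weight at least $N^{-3}$, of weight in $[N^{-8},N^{-3})$, and of weight below $N^{-8}$. Put
$$f=(1-\varepsilon/4)g^1+g^2/2 .$$
Then $f$ is balanced, its nonzero entries are at least $N^{-8}/2$, and $\|g-f\|\le\varepsilon/4+mnN^{-3}\le\varepsilon/2$. Moreover,
$$\bar h_j\ge\tfrac12\min\{f_j,\lambda_j-f_j\}\ge g_j^2/4,\qquad\bar h_j\ge\varepsilon f_j/4,$$
where superscripts on $g$ denote the three parts in the rest of this appendix.

Fix $S$ and $T$, and abbreviate $\bar c=\bar c_T(S)\ge A^2$. The part $g^2/2$ contributes at most $2T\sum_{J(S)}v_j\bar h_j\le2\bar c\le2\bar c^2/A^2$ to the left side of (2).

For the other part, put $u=(1-\varepsilon/4)\sum_{J(S)}v_jg_j^1\le1$. Its contribution is at most $uT$. We may assume $u>0$. Then $u\ge N^{-3}$, because a cycle that crosses a cut crosses it twice. There are three cases.

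1. Suppose $T\ge N^7$. Then $\bar c\ge\varepsilon uT/4$ and $\varepsilon^2uT\ge N^2\ge A^2$. Hence $uT\le16\bar c^2/A^2$.
2. Suppose $T<N^7$ and some channel of the cut has $C_e>N^7$. Then $\bar c\ge N^7$, so $uT\le\bar c\le\bar c^2/A^2$.
3. Otherwise, $\bar C(S)=C(S)$ and $\min\{\bar d_j,T\}=\min\{d_j,T\}$. We have $g\le2f+g^3$ and $f\le g$, hence $h\le2\bar h+g^3$. Therefore
$$c_T(S)\le2\bar c+2T\|g^3\|\le2\bar c+2mn/N\le3\bar c .$$
By (10), the contribution is at most $18\bar c^2/A^2$.

Adding the two contributions proves (2). ∎

## Appendix B: Proof of Lemma 3

The admissible maps $R$ form an affine space. For a probability vector $\pi$ on the edges, put
$$\Phi(R,\pi)=\sum_\rho\pi_\rho\,(R\Sigma R^\top)_{\rho\rho}/c_\rho^2 .$$
This is convex in $R$ and linear in $\pi$. We show that $\inf_R\Phi(R,\pi)\le2\ln n$ for every strictly positive $\pi$. Mixing an arbitrary $\pi$ with the uniform vector, in proportions $9:1$, then gives the bound $\frac{20}9\ln n$ for all $\pi$. The minimax theorem yields the lemma.

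Give edge $\rho$ conductance $w_\rho=c_\rho^2/\pi_\rho$, and let $L=\sum_\rho w_\rho b_\rho b_\rho^\top$. The electrical routing $(Rx)_\rho=w_\rho b_\rho^\top L^+x$ is admissible and has $\Phi(R,\pi)=\operatorname{tr}(\Sigma L^+)$.

Put $\mu_u=\frac12\sum_{\rho\ni u}\pi_\rho$, which defines a probability vector on $V$, and let $D=\operatorname{diag}(\mu)$. Define the heat kernel
$$\varphi^u_t=e^{-tD^{-1}L}D^{-1}\mathbf 1_u .$$
It is positive for $t>0$, has $\mu$-mean $1$, and tends to $\mathbf 1$. We have
$$\sum_u\mu_u\varphi_t^u(\varphi^u_t)^\top=e^{-2tD^{-1}L}D^{-1}.$$
On zero-sum vectors, the integral of this quadratic form over $t>0$ equals that of $L^+/2$. Therefore
$$\operatorname{tr}(\Sigma L^+)=2\sum_u\mu_u\int_0^\infty(\varphi_t^u)^\top\Sigma\varphi_t^u\,dt.\tag{11}$$

Fix $\varphi=\varphi_t^u$ and write $\varphi=\int_0^\infty\mathbf 1_{\{\varphi>s\}}\,ds$. The triangle inequality for the seminorm defined by $\Sigma$ gives
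$$\sqrt{\varphi^\top\Sigma\varphi}\le\int_0^\infty c(\{\varphi>s\})\,ds=\sum_\rho c_\rho|b_\rho^\top\varphi| .$$

Let $\bar\varphi_\rho$ be the average of $\varphi$ over the two ends of $\rho$, so that $\sum_\rho\pi_\rho\bar\varphi_\rho=1$. Apply Cauchy–Schwarz, and then the fact that the logarithmic mean is at most the arithmetic mean:
$$\varphi^\top\Sigma\varphi\le\sum_\rho w_\rho\frac{(b_\rho^\top\varphi)^2}{\bar\varphi_\rho}\le\sum_\rho w_\rho(b_\rho^\top\varphi)(b_\rho^\top\ln\varphi)=-\frac d{dt}\sum_x\mu_x\varphi(x)\ln\varphi(x).$$
The last sum decreases from $\ln(1/\mu_u)$ to $0$. Thus (11) is at most $2\sum_u\mu_u\ln(1/\mu_u)\le2\ln n$. ∎

## Appendix C: Proof of Lemma 5

Since $f$ is balanced, every component of the graph of retained types is strongly connected. The vector $y_1$ sums to zero on each component. Sending flow along simple paths gives
$$-y_1=\sum_jx_ja_j,\qquad x\ge0,\qquad v_jx_j\le\sum_u|y_1(u)|\le N^9 .$$
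In particular $\sum_jx_j\le N^{10}$.

We use the Beck–Fiala theorem [14] in the following form. If every column of a real matrix has $\ell_1$ norm at most $t$, then the coordinates of any real vector can be rounded up or down so that its product with each row changes by at most $2t$.

Apply it to the columns $(a_j(I))_{I\in\mathcal I}$, each extended by one more entry equal to $1$. The rounding error is at most $\Delta=4q+2$. Rounding $x$ gives a multiset of at most $2N^{10}$ types, whose vectors sum to within $\Delta$ of $-y_1$.

Rounding the all-$\frac12$ vector splits any multiset into two parts. Each part has sum and cardinality within $\Delta$ of half those of the whole. Split recursively to depth $\lceil\log_2(2N^{10})\rceil$. By induction, a part at depth $i$ has sum and cardinality within $2\Delta$ of $2^{-i}$ times the original ones. In particular, each final part has at most $2\Delta+1$ elements.

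List the final parts from left to right. Any prefix of this list consists of at most one whole part of each depth, together with a portion of one final part. Its sum is therefore within $O(\Delta\Lambda)=O(\Lambda^2)$ of the segment $[0,-y_1]$. ∎

## Appendix D: Proof of Theorem 3

The nodes are the points $(i,l)\in\{1,\dots,k\}^2$ and a root, which we identify with every $(0,l)$ and every $(i,0)$. Channels of capacity $C=A_0^2$ join $(i-1,l)$ to $(i,l)$. There are two kinds of types.

- *Rigid* types run in both directions between the root and each other node, with $\lambda_j=g_j=1$.
- *Flexible* types run in both directions between $(i,l-1)$ and $(i,l)$, with $\lambda_j=2$ and $g_j=1$.

Consider a cut $S$ that does not contain the root. Suppose it separates $p$ horizontal pairs and $p'$ vertical pairs. Then $p$ is at least the number of rows meeting $S$, and $p'$ is at least the number of columns meeting $S$. So $|S|\le pp'$, and
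$$\sigma^2(S)=2|S|+p'\le3pp',\qquad c_T(S)=Cp+p'T\ge2\sqrt{Cpp'T}.$$
Hence $g\in\Gamma(1/A_0)$.

Delete the root coordinate from all vectors. Let $H$ be the $k\times k$ matrix with columns $\mathbf 1_i-\mathbf 1_{i-1}$, where $\mathbf 1_0=0$. Its singular values are $2\sin\frac{(2i-1)\pi}{4k+2}$ for $1\le i\le k$. Put $Q=(HH^\top)^{-1/2}$ and $P=Q\otimes Q$. Then
$$\operatorname{tr}P\ge\frac{k^2\ln^2k}{\pi^2},\qquad\|P\|_{\rm op}\le4k^2 .$$
The displacement is $y=(H\otimes I)z$, where the net channel flows satisfy $|z_e|\le C/2$. The matrix $(I\otimes H)^\top P(H\otimes I)=QH\otimes H^\top Q$ is orthogonal.

Deadlines are zero, so under an online policy $X_j$ has a predictable intensity $\nu_j\le\lambda_j$. The quantity $y^\top Py$ is bounded. Hence the long-run average of its expected drift,
$$\mathbb E\sum_j\nu_j\big(2a_j^\top Py+a_j^\top Pa_j\big),$$
is zero.

The net intensities of the flexible pairs form a vector of Euclidean norm at most $2k$, and $\|z\|_2\le Ck/2$. By orthogonality, the flexible types contribute at least $-2Ck^2$ to the drift.

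The rigid types would contribute exactly $2\operatorname{tr}P$ if none were dropped. Since $\|y\|_2\le Ck$, each unit of their drop rate changes this contribution by at most $4k^2(2Ck+1)\le12Ck^3$.

If $\|g'-g\|\le n^{-2}\|g\|$, the total drop rate of the rigid types is at most $4k^{-2}$. Then, for large $k$,
$$\frac{2k^2\ln^2k}{\pi^2}\le2Ck^2+48Ck\le3Ck^2 .$$
This contradicts $C=(\ln^2k)/16$. ∎
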